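# Approximately realizable distributions in reaction-diffusion systems

Claude

*Autonomous unpublished manuscript*

## Summary

A reaction-diffusion system with $n$ species and $p$ distributed controls can follow a desired distribution exactly only if $n-p$ constraint equations hold. This paper asks which distributions can be followed with arbitrarily small uniform error. All diffusion coefficients are positive. The controls are open loop, with no restriction on sign or amplitude.

Oscillating controls replace the constraint equations by an inclusion in an explicit convex cone. A state is called regular if this cone is the whole space or if, under a constant rank condition, there is a local entropy on which the control does not act. For desired distributions with regular values, the inclusion is proved necessary and sufficient in the control region, and it is equivalent to the entropy inequalities. After almost every affine perturbation of the coupling matrix, the regular states form an open set of full measure.

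For one control and distinct diffusion coefficients, the signature of a Pick matrix generically decides between the two alternatives. In particular, one growth rate, shared by $n$ species and controlled throughout the domain, makes them follow any $n$ positive profiles to any accuracy if and only if their diffusion coefficients are pairwise distinct.

# 1 Introduction

A system with fewer inputs than state components cannot follow every prescribed motion. Exact agreement is rarely needed, however. The motions which can be followed to any accuracy may form a much larger set, and this set is studied here for reaction-diffusion systems.

Section 1.1 fixes the setting, and Section 1.2 presents two examples which recur later. Section 1.3 uses the first of them to explain the main result.

## 1.1 Affine reaction-diffusion systems

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain. The control region $A\subset\Omega$ is nonempty and open, with boundary of measure zero and characteristic function $\chi$. Put $A_T=A\times(0,T)$. The controlled state equation is
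$$
Lx=R(x)+\chi(r)B(x)u(r,t),\qquad L=\partial_t-D\Delta, \tag{1}
$$
with no-flux boundary conditions and $D=\operatorname{diag}(d_1,\dots,d_n)$, $d_j>0$. The state takes values in an open set $U\subset\mathbb R^n$. The kinetics $R$ and the $n\times p$ coupling matrix $B$ are smooth on $U$. The matrix $B$ has rank $p\ge1$ and columns $B^1,\dots,B^p$.

The symbol $\nabla$ denotes derivatives with respect to the state. Spatial derivatives are $\partial_l=\partial/\partial r_l$, and $\partial x$ is the spatial gradient.

Fix $q>N+2$. Controls belong to $L^q$. Solutions belong to the space $\mathbb X$ of functions in $W^{2,1}_q(\Omega\times(0,T))$ which satisfy the boundary condition. For $x\in\mathbb X$, both $x$ and $\partial x$ are continuous on $\overline\Omega\times[0,T]$.

A *desired distribution* is a function $x_d\in C^{2,1}(\overline\Omega\times[0,T];U)$ satisfying the boundary condition. Its *residual* is
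$$
\rho=Lx_d-R(x_d).
$$
Let $P(x)$ be the orthogonal projector onto the range of $B(x)$, and let $Q=1-P$. Löber (2016, Chapter 5) calls $x_d$ *exactly realizable* if it solves Eq. (1) for some control. This happens precisely when $\rho$ vanishes outside the control region and the *constraint equation*
$$
Q(x_d)\rho=0 \tag{2}
$$
holds inside it.

Here, $x_d$ is called *approximately realizable* if it is a uniform limit on $\overline\Omega\times[0,T]$ of solutions to Eq. (1) with initial state $x_d(\cdot,0)$.

## 1.2 Examples

**Example 1 (Common rate).** Let $p=1$ and $B(x)=x-x_f$, and let $U$ be an open orthant with vertex $x_f$. For $x_f=0$, $U=(0,\infty)^n$, and $A=\Omega$, the system is
$$
\partial_tx_j=d_j\Delta x_j+R_j(x)+u\,x_j,\qquad j=1,\dots,n. \tag{3}
$$
The control is a growth or death rate shared by all species. The feed rate of an open reactor enters in the same way, up to sign. For the Gray-Scott model, $x_f=(1,0)$ and $U=\{x_1<1,\ x_2>0\}$.

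**Example 2 (Frequency control).** Let $n=2$, $U=\mathbb R^2\setminus\{0\}$, and $B(x)=(-x_2,x_1)^T$. The control shifts the local frequency of an oscillatory medium.

## 1.3 The limit of realizability

Löber (2016) interprets optimal tracking with vanishing regularization as the limit of realizability of a desired motion. Equation (2) suggests that only $p$ components can be prescribed freely. For an ordinary differential equation with one control, this count survives uniform approximation. Indeed, every first integral $h$ of $B$ satisfies $\frac{d}{dt}h(x)=\nabla h\cdot R$, and this identity passes to uniform limits.

Diffusion changes the count. Apply to Eq. (3) a control wave
$$
u=\sqrt2\,\lambda\,\zeta(r,t)\cos(\lambda r_1+\sigma\lambda^2t),\qquad \lambda\gg1 .
$$
Each species responds with a ripple of size $1/\lambda$, whose phase lag depends on $d_j$. The product of wave and ripple has a nonzero mean. As Lemma 2 will show, species $j$ acquires the additional growth rate
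$$
\zeta^2\,\frac{d_j}{d_j^2+\sigma^2}.
$$
Of two species, the wave favors the slower diffuser if $\sigma^2<d_1d_2$, and the faster one if $\sigma^2>d_1d_2$. For distinct $d_j$, superpositions of such waves and a slow control act like $n$ independent controls.

Section 2 states the general criterion, and Sections 3 and 4 prove it. Section 5 evaluates it for a single control and finds the order of the optimal tracking cost. Section 6 treats genericity and constant projectors. Related work is discussed in Section 7.

# 2 Approximately realizable distributions

Section 2.1 introduces a cone of directions and the notion of an entropy. Section 2.2 states the criterion.

## 2.1 Formalism

Let $\mathfrak g$ be the real Lie algebra generated by $B^1,\dots,B^p$, with bracket $[Y',Y'']=\nabla Y''\,Y'-\nabla Y'\,Y''$. Put $\mathfrak g(x)=\{Y(x):Y\in\mathfrak g\}$ and $\mathfrak g_{\mathbb C}=\mathfrak g+i\mathfrak g$.

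For $Y\in\mathfrak g_{\mathbb C}$ and $\sigma\in\mathbb R$, define the *diffusion bracket*
$$
\Gamma_\sigma(Y)=\operatorname{Re}\big(\nabla\overline Y\,(D+i\sigma)^{-1}Y\big). \tag{4}
$$
The Lie bracket has a similar form,
$$
[Y',Y'']=\operatorname{Re}\big(i\,\nabla\overline Y\,Y\big),\qquad Y=Y'+iY''. \tag{5}
$$
Let $\mathcal K$ be the set of finite sums $Y_0+\sum_\alpha\Gamma_{\sigma_\alpha}(Y_\alpha)$ with $Y_0\in\mathfrak g$ and $Y_\alpha\in\mathfrak g_{\mathbb C}$. It is a convex cone of vector fields. Put
$$
K(x)=\text{closure of }\{Z(x):Z\in\mathcal K\}.
$$

An *entropy at $x$* is a smooth function $h$, defined near $x$, such that
$$
B^T\nabla h=0\ \text{ near }x,\qquad w^T\,\nabla^2h(x)\,D\,w>0\ \text{ for all }w\in\mathbb R^n\setminus\{0\}.
$$
Thus the control does not act on $h$, while diffusion dissipates it.

A state $x$ is called

- *flexible* if $K(x)=\mathbb R^n$;
- *dissipative* if $\dim\mathfrak g(\cdot)$ is constant near $x$ and an entropy at $x$ exists;
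- *regular* if it is flexible or dissipative.

None of these notions involves $R$.

## 2.2 The realizability criterion

**Theorem 1.** *Let $x_d$ be a desired distribution whose values on $\overline A\times[0,T]$ are regular states. The following are equivalent.*

*(a) $x_d$ is approximately realizable.*

*(b) $\rho=0$ on $(\Omega\setminus\overline A)\times(0,T)$, and $\rho\in K(x_d)$ on $A_T$.*

*(c) $\rho=0$ on $(\Omega\setminus\overline A)\times(0,T)$, and*
$$
\nabla h(x_d(r,t))\cdot\rho(r,t)\le0 \tag{6}
$$
*for every $(r,t)\in A_T$ and every entropy $h$ at $x_d(r,t)$.*

*The controls in (a) can be chosen in $C_c^\infty(A_T)$. The theorem remains true if $x_d$ takes non-regular values at points of $\overline A\times[0,T]$ where $\rho$ lies in the interior of $K(x_d)$.*

At flexible states the constraint equation disappears entirely. At dissipative states, exactly the entropy inequalities remain of it.

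# 3 Oscillating controls

This section shows that fields from $\mathcal K$ can be used as additional control directions with nonnegative amplitudes. The required parabolic estimates are collected in Appendix A.1.

## 3.1 Averaging

Let $f(r,t,x)=R(x)+\sum_ia_i(r,t)Z_i(x)$ be a finite sum with smooth fields $Z_i$ and $a_i\in C_c^\infty(A_T)$. For finitely many $\alpha$, let $Y_\alpha$ be a smooth complex vector field, let $\zeta_\alpha\in C_c^\infty(A_T)$ be real, and let
$$
\Lambda_\alpha=k_\alpha^2D+i\tau_\alpha,\qquad \omega_\alpha=(k_\alpha,\tau_\alpha)\in\mathbb R^2\setminus\{0\}.
$$

**Lemma 2.** *Suppose that $\hat x\in\mathbb X$ has values in $U$ and solves $L\hat x=\hat f(r,t,\hat x)$, where*
$$
\hat f=f+\sum_\alpha\zeta_\alpha^2\operatorname{Re}\big(\nabla\overline{Y_\alpha}\,\Lambda_\alpha^{-1}Y_\alpha\big).
$$
*For all large $\lambda$ there are complex functions $g_\alpha\in C_c^\infty(A_T)$ with $|g_\alpha|\le C\lambda$ such that*
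$$
Lx=f(r,t,x)+\sum_\alpha\operatorname{Re}\big(g_\alpha Y_\alpha(x)\big),\qquad x(\cdot,0)=\hat x(\cdot,0), \tag{7}
$$
*has a solution in $\mathbb X$ with $\sup|x-\hat x|\le C/\lambda$.*

*Proof.* Replacing $(k_\alpha,\tau_\alpha,\zeta_\alpha)$ by $(sk_\alpha,s^2\tau_\alpha,s\zeta_\alpha)$, $s>0$, does not change $\hat f$. The lengths $|\omega_\alpha|$ may therefore be assumed distinct.

For $\omega=(k,\tau)$, put $e_\omega=\exp(i\lambda kr_1+i\lambda^2\tau t)$ and $\Lambda_\omega=k^2D+i\tau$. This matrix is invertible for $\omega\ne0$, and
$$
L(e_\omega v)=\lambda^2e_\omega\Lambda_\omega v \tag{8}
$$
for constant vectors $v$. Choose $g_\alpha=\sqrt2\,\lambda\zeta_\alpha e_{\omega_\alpha}$, and denote the sum in Eq. (7) by $G(r,t,x)$.

*Step 1: removal of the large term.* Define
$$
W(r,t,X)=\sqrt2\,\lambda^{-1}\sum_\alpha\zeta_\alpha\operatorname{Re}\big(e_{\omega_\alpha}\Lambda_\alpha^{-1}Y_\alpha(X)\big)
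$$
and seek $x=X+W(r,t,X)$. Let $L_0$ denote $L$ acting only on the explicit dependence on $(r,t)$. The chain rule gives
$$
\begin{aligned}
Lx={}&LX+L_0W-2D\sum_l(\partial_l\nabla W)\,\partial_lX\\
&+\Big[\nabla W\,\partial_tX-D\nabla W\,\Delta X-D\sum_l\nabla^2W(\partial_lX,\partial_lX)\Big],
\end{aligned}
$$
where $\partial_l\nabla W$ is taken at fixed $X$. The coefficients in the square bracket are $O(1/\lambda)$.

By Eq. (8), $L_0W$ is the sum of $G(r,t,X)$, terms of order one carrying a factor $e_{\omega_\alpha}$, and a remainder $O(1/\lambda)$. The terms of order one in $\partial_l\nabla W$ also carry such a factor.

The right hand side of Eq. (7) equals $f+G+\nabla G\,W+O(1/\lambda)$, evaluated at $X$. The two terms $G$ cancel. Moreover,
$$
\nabla G\,W=\sum_{\alpha,\beta}\zeta_\alpha\zeta_\beta\operatorname{Re}\Big(e_{\omega_\beta-\omega_\alpha}\nabla\overline{Y_\alpha}\,\Lambda_\beta^{-1}Y_\beta+e_{\omega_\alpha+\omega_\beta}\nabla Y_\alpha\,\Lambda_\beta^{-1}Y_\beta\Big).
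$$
The frequency zero occurs only in the first term with $\alpha=\beta$. These contributions add up to $\hat f-f$. Hence $x$ solves the differential equation in (7) if
$$
LX=F_\lambda[X]+\lambda^{-1}\mathcal R_\lambda[X], \tag{9}
$$
where
$$
\begin{aligned}
F_\lambda[X]&=\hat f(r,t,X)+\sum_\omega\operatorname{Re}\big(e_\omega\,c_\omega(r,t,X,\partial X)\big),\\
\mathcal R_\lambda[X]&=b_0(r,t,X,\partial X)+b_1(r,t,X)\,\partial_tX+b_2(r,t,X)\,\Delta X .
\end{aligned}
$$
The sum runs over finitely many $\omega\ne0$. The $c_\omega$ are smooth, independent of $\lambda$, and vanish for $(r,t)$ outside a compact subset of $A_T$.

The $b_i$ depend on $\lambda$. They and their first derivatives in $(X,\partial X)$ are bounded uniformly for large $\lambda$, as long as $X$ is near the range of $\hat x$ and $\partial X$ is bounded. This follows from Taylor's formula, because differentiation in the state produces no factor $\lambda$.

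*Step 2: removal of the bounded oscillations.* By interior regularity, $\hat x$ is smooth in $A_T$. Put
$$
W_2=\lambda^{-2}\sum_\omega\operatorname{Re}\big(e_\omega\Lambda_\omega^{-1}c_\omega(r,t,\hat x,\partial\hat x)\big),\qquad X_1=\hat x+W_2 .
$$
Then $|W_2|+|\partial W_2|=O(1/\lambda)$, and $X_1$ is bounded in $\mathbb X$. Equation (8) gives, uniformly in $(r,t)$,
$$
LX_1=F_\lambda[\hat x]+O(1/\lambda)=F_\lambda[X_1]+O(1/\lambda).
$$

*Step 3: the exact solution.* Let $\mathcal M$ be the linearization of $F_\lambda$ at $X_1$. It is a first order operator with coefficients bounded independently of $\lambda$. For $X=X_1+y$, Eq. (9) reads $(L-\mathcal M)y=\Psi(y)$, with
$$
\Psi(y)=F_\lambda[X_1+y]-\mathcal My+\lambda^{-1}\mathcal R_\lambda[X_1+y]-LX_1 .
$$
Step 2 gives $\|\Psi(0)\|_{L^q}\le C/\lambda$. The norm of $\mathbb X$ controls the supremum of $y$ and $\partial y$. On a fixed small ball, therefore,
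$$
\|\Psi(y)-\Psi(y')\|_{L^q}\le C\big(\lambda^{-1}+\|y\|_{\mathbb X}+\|y'\|_{\mathbb X}\big)\|y-y'\|_{\mathbb X}.
$$
Appendix A.1 yields a solution with $y(\cdot,0)=0$ and $\|y\|_{\mathbb X}\le C/\lambda$. Both $W$ and $W_2$ vanish near $t=0$ and near $\partial\Omega$. Thus $x=X+W(r,t,X)$ has all the stated properties. ∎

## 3.2 The extended system

**Proposition 3.** *Let $Z_i\in\mathcal K$ and $\zeta_i\in C_c^\infty(A_T)$ for finitely many $i$. Every solution $\hat x\in\mathbb X$ of*
$$
L\hat x=R(\hat x)+\sum_i\zeta_i^2Z_i(\hat x) \tag{10}
$$
*is a uniform limit of solutions to Eq. (1) with the same initial state and with controls in $C_c^\infty(A_T)$. If $p=1$, then for every large $\lambda$ an error of at most $C/\lambda$ is achieved with $|u|\le C\lambda$.*

*Proof.* Apply Lemma 2 to all diffusion brackets in Eq. (10), with $\Lambda_\alpha=D+i\sigma_\alpha$. It approximates $\hat x$ by solutions of equations
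$$
Lx=R(x)+\sum_ia_iY_i(x),\qquad a_i\in C_c^\infty(A_T),
$$
in which the $Y_i$ are iterated Lie brackets of the columns of $B$. If $p=1$, then $\mathfrak g=\mathbb RB$ and the proof is complete.

Otherwise, let $\ell$ be the greatest bracket length which occurs, and suppose $\ell\ge2$. Each term of this length has the form $a[Y',Y'']$ with shorter brackets $Y',Y''$. Choose $\psi\in C_c^\infty(A_T)$ equal to one on the support of $a$. Then $a=\zeta_+^2-\zeta_-^2$ with $\zeta_\pm=(\psi\pm a)/2$.

By Eq. (5), the terms $\pm\zeta_\pm^2[Y',Y'']$ have the form required in Lemma 2, with $Y=Y'+iY''$ and $\Lambda=\mp i$. The lemma therefore lowers $\ell$ at the price of an arbitrarily small uniform error. Finitely many repetitions lead to $\ell=1$. ∎

# 4 Entropies

Section 4.1 shows that entropies restrict uniform limits of solutions. Section 4.2 shows that they determine the cone $K$ at dissipative states. Section 4.3 completes the proof of Theorem 1.

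## 4.1 The entropy inequality

**Proposition 4.** *In Theorem 1, (a) implies (c) without any regularity assumption.*

*Proof.* Let solutions $x^m$ converge uniformly to $x_d$. Outside $\overline A$, the equation $Lx^m=R(x^m)$ passes to the limit in the sense of distributions. Hence $\rho=0$ there.

Let $(r_0,t_0)\in A_T$, and let $h$ be an entropy at $x_d(r_0,t_0)$. Take a test function $\psi$ supported so close to $(r_0,t_0)$ that $w^T\nabla^2h\,Dw\ge c|w|^2$ on a neighborhood of $x_d(\operatorname{supp}\psi)$. For $X=x_d$, or $X=x^m$ with $m$ large, put
$$
I(X)=\iint\psi^2\,\nabla h(X)\cdot\big(LX-R(X)\big).
$$
Integration by parts gives
$$
\begin{aligned}
I(X)=\iint\Big(&\psi^2\sum_l(\partial_lX)^T\nabla^2h(X)D\,\partial_lX+2\psi\sum_l\partial_l\psi\,\nabla h(X)\cdot D\partial_lX\\
&-2\psi\,\partial_t\psi\,h(X)-\psi^2\nabla h(X)\cdot R(X)\Big).
\end{aligned}
$$
Since $B^T\nabla h=0$, one has $I(x^m)=0$. It follows that
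$$
c\|\psi\,\partial x^m\|_{L^2}^2\le C\big(1+\|\psi\,\partial x^m\|_{L^2}\big).
$$
Thus $\psi\,\partial x^m$ is bounded in $L^2$ and converges weakly to $\psi\,\partial x_d$.

All coefficients converge uniformly. The first term is therefore lower semicontinuous along the sequence, and the other terms converge. Hence $I(x_d)\le0$. Since $\rho$ is continuous and $\psi$ is arbitrary, Eq. (6) follows. ∎

## 4.2 Construction of entropies

Let $g$ be any smooth function with $B^T\nabla g=0$. Then $\nabla g\cdot\overline Y=0$ for all $Y\in\mathfrak g_{\mathbb C}$. Differentiate this identity in the direction $w=(D+i\sigma)^{-1}Y(x)$. Since $w^*\nabla^2g\,w$ is real,
$$
\nabla g\cdot\Gamma_\sigma(Y)=-\operatorname{Re}\big(Y^*\nabla^2g\,w\big)=-w^*M_gw,\qquad M_g=\tfrac12\big(\nabla^2g\,D+D\,\nabla^2g\big). \tag{11}
$$
For an entropy $h$, the matrix $M_h$ is positive definite. Hence $\nabla h(x)\ne0$, and $\nabla h(x)\cdot v\le0$ for all $v\in K(x)$. In particular, no state is both flexible and dissipative.

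**Proposition 5.** *Let $\dim\mathfrak g(\cdot)$ be constant near $x$.*

*(i) Suppose that $\theta\perp\mathfrak g(x)$ and that, for some $c>0$,*
$$
\theta\cdot\Gamma_\sigma(Y)(x)\le-c\,\big|(D+i\sigma)^{-1}Y(x)\big|^2\qquad\text{for all }\sigma\in\mathbb R,\ Y\in\mathfrak g_{\mathbb C}. \tag{12}
$$
*Then there is an entropy $h$ at $x$ with $\nabla h(x)=\theta$.*

*(ii) If $x$ is dissipative, then*
$$
K(x)=\{v:\nabla h(x)\cdot v\le0\text{ for all entropies }h\text{ at }x\}.
$$

*Proof.* (i) Let the columns of $O_\parallel$ and $O_\perp$ be orthonormal bases of $\mathfrak g(x)$ and of its orthogonal complement. By the Frobenius theorem, there is a vector $\varphi$ of local first integrals of $\mathfrak g$ with $\varphi(x)=0$ and Jacobian $O_\perp^T$ at $x$. The first integral $g=\theta^TO_\perp\varphi$ has gradient $\theta$ at $x$.

Write $w=O_\perp z+O_\parallel y$. The vector $(D+i\sigma)w$ lies in the complexification of $\mathfrak g(x)$ precisely when
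$$
i\sigma z=Fz+Gy,\qquad F=-O_\perp^TDO_\perp,\quad G=-O_\perp^TDO_\parallel .
$$
The matrix $F$ is negative definite. By Eqs. (11) and (12), $w^*M_gw\ge c|w|^2$ whenever $z=(i\sigma-F)^{-1}Gy$. By continuity this also holds at $\sigma=\infty$, where $z=0$.

This is the frequency condition of the Kalman-Yakubovich-Popov lemma, stated in Appendix A.2. The lemma provides a real symmetric matrix $S$ such that, for all real $w\ne0$,
$$
0<w^TM_gw+2z^TS(Fz+Gy)=w^T\big(\nabla^2g(x)-2O_\perp SO_\perp^T\big)Dw .
$$
The function $h=g-\varphi^TS\varphi$ is a first integral with gradient $\theta$ at $x$. Its Hessian at $x$ is the matrix in parentheses. Hence $h$ is an entropy.

(ii) One inclusion was noted after Eq. (11). For the other, let $v\notin K(x)$. By separation, there is $\theta$ with $\theta\cdot v>0$ which is nonpositive on $K(x)$. In particular, $\theta\perp\mathfrak g(x)$.

Let $h_0$ be an entropy at $x$. By Eq. (11), the vector $\theta+\delta\nabla h_0(x)$ satisfies Eq. (12) for every $\delta>0$. It is therefore the gradient of an entropy $h$. For small $\delta$, one has $\nabla h(x)\cdot v>0$. ∎

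## 4.3 Proof of the realizability criterion

The cone $K(x)$ is defined as a closure. To apply Proposition 3, its elements must be approximated by fields whose derivatives remain bounded. Fix a compact neighborhood $U_0\subset U$ of the range of $x_d$, and let $\|Z\|$ denote the $C^2$ norm on $U_0$.

**Lemma 6.** *Let $x_*$ be an interior point of $U_0$.*

*(i) If $v_*$ is an interior point of $K(x_*)$, there are $Z_0,\dots,Z_n\in\mathcal K$ such that*
$$
v=\sum_ic_i(x,v)Z_i(x)
$$
*for all $(x,v)$ near $(x_*,v_*)$, with smooth positive functions $c_i$ of sum one.*

*(ii) If $x_*$ is dissipative, there is a constant $C$ with the following property. For every $x$ near $x_*$ and every $Z\in\mathcal K$, some $\tilde Z\in\mathcal K$ satisfies $\tilde Z(x)=Z(x)$ and $\|\tilde Z\|\le C|Z(x)|$.*

*Proof.* (i) A convex subset of $\mathbb R^n$ has the same interior as its closure. Thus $v_*$ lies in the interior of a simplex with vertices $Z_i(x_*)$, $Z_i\in\mathcal K$. Let the $c_i$ be the barycentric coordinates of $v$ with respect to the points $Z_i(x)$.

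(ii) Let $h$ be an entropy at $x_*$. Choose $Y^1,\dots,Y^m\in\mathfrak g$ which form a basis of $\mathfrak g(x)$ for $x$ near $x_*$. For $c\in\mathbb C^m$, put $Y_c=\sum_kc_kY^k$ and
$$
Z_{\sigma,c}=\Gamma_\sigma(Y_c)+\frac{\sigma}{1+\sigma^2}\,[\operatorname{Re}Y_c,\operatorname{Im}Y_c]\in\mathcal K .
$$
By Eq. (5), this field is obtained from Eq. (4) by replacing $(D+i\sigma)^{-1}$ with
$$
(D+i\sigma)^{-1}+\frac{i\sigma}{1+\sigma^2}=O\Big(\frac1{1+\sigma^2}\Big).
$$
Together with Eq. (11), this gives, uniformly for $x$ near $x_*$,
$$
\|Z_{\sigma,c}\|\le\frac{C_1|c|^2}{1+\sigma^2}\le C_2\big|(D+i\sigma)^{-1}Y_c(x)\big|^2\le-C_3\,\nabla h(x)\cdot Z_{\sigma,c}(x). \tag{13}
$$

Near $x$, every $Y\in\mathfrak g_{\mathbb C}$ is a combination of the $Y^k$ with smooth coefficients. If $c$ is the value of these coefficients at $x$, the product rule gives $\Gamma_\sigma(Y)(x)-Z_{\sigma,c}(x)\in\mathfrak g(x)$.

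Consequently, $Z(x)=Y'(x)+Z'(x)$, where $Y'$ is a constant real combination of the $Y^k$ and $Z'$ is a finite sum of fields $Z_{\sigma,c}$. Summing Eq. (13) yields
$$
\|Z'\|\le-C_3\,\nabla h(x)\cdot Z(x)\le C|Z(x)| .
$$
A bound of the same form follows for $Y'(x)$, and hence for the coefficients of $Y'$. Take $\tilde Z=Y'+Z'$. ∎

Part (i) with $v_*=0$ shows that the flexible states form an open set. The dissipative states do so by definition.

*Proof of Theorem 1.* Proposition 4 shows that (a) implies (c). Proposition 5(ii) shows that (c) implies (b) at points with dissipative values. At all other points, $\rho$ lies in the interior of $K(x_d)$ by hypothesis.

Assume (b). Lemma 6 and the compactness of $\overline A\times[0,T]$ give a constant $M$ with the following property. For each $\delta>0$ and each point of $A_T$, there is $Z\in\mathcal K$ with $\|Z\|\le M$ and $|Z(x_d)-\rho|<\delta$ at that point. By continuity, the last inequality holds in a neighborhood of the point.

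Choose a compact subset of $A_T$ whose complement in $A_T$ has measure less than $\delta^q$. Cover it by finitely many such neighborhoods, with fields $Z_i$. Choose $\zeta_i\in C_c^\infty(A_T)$ subordinate to this cover, with $\sum_i\zeta_i^2\le1$ everywhere and equality on the compact set. Then
$$
Lx_d=f(r,t,x_d)+e,\qquad f=R+\sum_i\zeta_i^2Z_i,\qquad\|e\|_{L^q}\le C\delta .
$$
The $C^2$ norm of $f$ in the state is at most $\|R\|+M$, independently of $\delta$. For small $\delta$, Appendix A.1 therefore gives a solution $\hat x$ of Eq. (10) with the initial state of $x_d$ and $\sup|\hat x-x_d|\le C\delta$. Proposition 3 now proves (a), with controls in $C_c^\infty(A_T)$. ∎

# 5 Systems with a single control

Throughout this section $p=1$ and $n\ge2$, so that $\mathfrak g=\mathbb RB$. Section 5.1 reduces the classification of states to a matrix test. Section 5.2 returns to the examples, and Section 5.3 treats the regularized tracking problem.

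## 5.1 The Pick matrix

Let $B_j$ be the components of $B$, and put $V_j=B_j\,\partial B/\partial x_j\in\mathbb R^n$. For $c\in\mathbb C$, Eq. (4) becomes
$$
\Gamma_\sigma(cB)=|c|^2\sum_j\frac{d_j}{d_j^2+\sigma^2}\,V_j . \tag{14}
$$

**Theorem 7.** *Let the $d_j$ be pairwise distinct. At the state $x$, suppose that all $B_j$ are nonzero and that $Q\nabla B$ has rank $n-1$. Let $v$ span its kernel, put $\mu_j=v_j/B_j$, and define*
$$
\Pi_{jk}=\frac{\mu_j+\mu_k}{d_j+d_k}.
$$
*If $\Pi$ is positive or negative definite, then $x$ is flexible. If $\Pi$ has eigenvalues of both signs, then $x$ is dissipative.*

*Proof.* For $\gamma\in\mathbb R^n$, put
$$
g_\gamma(\sigma)=\sum_j\frac{\gamma_jd_j}{d_j^2+\sigma^2}.
$$
This function determines $\gamma$, because the $d_j$ are distinct.

By the hypotheses, the map $\theta\mapsto\gamma=(-\theta\cdot V_j)_j$ is injective on $B^\perp$. Its image lies in $\mu^\perp$, because $\sum_j\mu_jV_j=\nabla B\,v$ is parallel to $B$. It is therefore a bijection from $B^\perp$ onto $\mu^\perp$, and $\theta\cdot\Gamma_\sigma(B)=-g_\gamma(\sigma)$.

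For $c\in\mathbb R^n$, partial fractions give
$$
\Big|\sum_j\frac{c_j}{d_j+i\sigma}\Big|^2=g_{\gamma(c)}(\sigma),\qquad\gamma(c)_j=2c_j\sum_k\frac{c_k}{d_j+d_k},\qquad\gamma(c)\cdot\mu=c^T\Pi c . \tag{15}
$$

Suppose that $x$ is not flexible. Then some $\theta\ne0$ is nonpositive on $K(x)$. It is orthogonal to $B$ and corresponds to a nonzero $\gamma\perp\mu$ with $g_\gamma\ge0$.

The numerator of $g_\gamma$ is a nonnegative even polynomial of degree at most $2n-2$. By spectral factorization it equals $|\pi(i\sigma)|^2$, with a real polynomial $\pi$ of degree at most $n-1$. Expanding $\pi(s)/\prod_j(d_j+s)$ in partial fractions shows that $\gamma=\gamma(c)$ for some $c\ne0$. Equation (15) gives $c^T\Pi c=0$, so $\Pi$ is not definite.

Now let $\Pi$ have eigenvalues of both signs. Choose $c$ with $c^T\Pi c=-\sum_j\mu_j$, and put $\gamma=(1,\dots,1)+\gamma(c)$. Then $\gamma\perp\mu$ and
$$
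g_\gamma(\sigma)\ge\sum_j\frac{d_j}{d_j^2+\sigma^2}\ge c_0\big|(D+i\sigma)^{-1}B\big|^2
$$
for some $c_0>0$. The corresponding $\theta$ satisfies Eq. (12), and Proposition 5 provides an entropy. ∎

## 5.2 Examples

**Corollary 8 (Common rate).** *In Example 1, let $A=\Omega$, and let the smooth kinetics $R$ and the time $T$ be arbitrary. Every desired distribution is approximately realizable if and only if $d_1,\dots,d_n$ are pairwise distinct.*

*Proof.* Here $\nabla B=1$, so $v=B$ and $\mu=(1,\dots,1)$. Thus
$$
\Pi_{jk}=2\int_0^\infty e^{-d_js}e^{-d_ks}\,ds .
$$
For distinct $d_j$, this Gram matrix is positive definite. Every state is flexible, and Theorem 1 applies.

Conversely, let $d_1=d_2$. Put $z_j=\log|x_j-x_{f,j}|$ and $s=z_1-z_2$. Every solution satisfies
$$
\partial_ts=d_1\Delta s+d_1\,\partial(z_1+z_2)\cdot\partial s+f(x),
$$
with a smooth function $f$ which does not involve the control.

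Suppose that solutions $x^m$ approximate a spatially constant distribution $x_d(t)$. The maximum principle gives
$$
\Big|s^m(r,t)-s_d(0)-\int_0^tf(x_d)\,dt'\Big|\le T\sup|f(x^m)-f(x_d)|\to0 .
$$
Hence $\dot s_d=f(x_d)$, which fails for a suitable choice of $x_d$. ∎

The corollary has a consequence for population dynamics. In Eq. (3), take $R=0$, distinct $d_j$, and $x_d=(e^{\nu_jt})_j$ with arbitrary real $\nu_j$. Choose a control with error at most $\delta$ and continue it $T$-periodically.

The period map of $\partial_t-d_j\Delta-u$ is a positive operator. It maps the constant $1$ to a function within $\delta$ of $e^{\nu_jT}$, so its spectral radius is also within $\delta$ of $e^{\nu_jT}$. Thus one periodic environment can give $n$ dispersal rates arbitrary growth exponents, up to any tolerance.

In a steady environment, slower diffusion is never at a disadvantage (Dockery et al., 1998). Hutson et al. (2001) showed that periodic environments can reverse this order.

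**Example 2 (continued).** The function $h=|x|^2/2$ is an entropy at every state. By Eq. (11), the cone $K(x)$ lies in the half plane $x\cdot v\le0$. It contains the boundary line and an interior point of this half plane, and so equals it.

Hence a nowhere vanishing desired distribution which solves the uncontrolled equation outside $\overline A$ is approximately realizable precisely when
$$
x_d\cdot\big(\partial_tx_d-D\Delta x_d-R(x_d)\big)\le0\quad\text{in }A_T .
$$
Exact realizability requires equality.

## 5.3 Optimal trajectory tracking

Consider the tracking functional of Löber (2016), with unit weights and no terminal cost,
$$
\mathcal J=\tfrac12\|x-x_d\|_{L^2}^2+\tfrac{\epsilon^2}{2}\|u\|_{L^2}^2 .
$$
Let $\mathcal J_\epsilon$ be its infimum over solutions which start at $x_d(\cdot,0)$ and stay in the compact neighborhood $U_0$. If $x_d$ is approximately realizable, then $\mathcal J_\epsilon\to0$ as $\epsilon\to0$. At flexible states the order can be determined.

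**Theorem 9.** *Let $p=1$ and $\rho\in C_c^\infty(A_T)$. Suppose that $x_d$ takes flexible values on the support of $\rho$ and is not exactly realizable. Then there are $c,C>0$ such that $c\epsilon\le\mathcal J_\epsilon\le C\epsilon$ for all small $\epsilon$.*

*Proof.* By interior regularity, $x_d$ is smooth in $A_T$. Apply Lemma 6(i) near each point of the support of $\rho$. Take finitely many subordinate cutoff functions whose squares sum to one on this support, and multiply them by $\sqrt{c_i(x_d,\rho)}$. This gives an exact representation $\rho=\sum_i\zeta_i^2Z_i(x_d)$.

Thus $x_d$ solves Eq. (10). Proposition 3 gives $\mathcal J_\epsilon\le C(\lambda^{-2}+\epsilon^2\lambda^2)$, and the choice $\lambda=\epsilon^{-1/2}$ proves the upper bound.

For the lower bound, put $\psi=Q(x_d)\rho$. This is a nonzero test function with $\psi\cdot B(x_d)=0$. For any competing solution, let $y=x-x_d$. Testing the equation for $y$ with $\psi$ gives
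$$
\|\psi\|_{L^2}^2=\iint\Big((\partial_t\psi+D\Delta\psi)\cdot y+\psi\cdot\big(R(x)-R(x_d)\big)+\psi\cdot\big(B(x)-B(x_d)\big)u\Big).
$$
Both $R$ and $B$ are Lipschitz on $U_0$. Therefore
$$
\|\psi\|_{L^2}^2\le C\|y\|_{L^2}\big(1+\|u\|_{L^2}\big)\le C\big(\sqrt{2\mathcal J}+\mathcal J/\epsilon\big),
$$
which implies $\mathcal J\ge c\epsilon$ for $\epsilon\le1$. ∎

# 6 General coupling matrices

The number $p$ of controls is again arbitrary. Section 6.1 shows that regular states are typical. Section 6.2 determines when the constraint equation survives uniform limits.

## 6.1 Regular states are generic

**Proposition 10.** *Fix $D$ and $B$. For Lebesgue almost every affine matrix function $\beta$, the regular states of $B+\beta$ form an open subset of $U$ of full measure. For $p\ge2$, the same is true of the flexible states. States at which $B+\beta$ loses rank are counted as non-regular.*

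*Proof.* By Fubini's theorem, it suffices to find, for each fixed $x$, a nonzero polynomial in the coefficients of $\beta$ whose nonvanishing implies the asserted property at $x$. Full rank is such a condition, and it settles the case $n=1$. In the remaining cases, write $B$ for the perturbed matrix.

For $p\ge2$, take the determinant of the vectors $(\operatorname{ad}B^2)^kB^1(x)$, $0\le k<n$. Its homogeneous part of degree $1+\dots+n$ is the same determinant formed from $\beta$ alone. This equals $\pm1$ if $\beta^1$ is the first unit vector and $\beta^2(x)=(0,x_1,\dots,x_{n-1})^T$. Where the determinant is nonzero, $\mathfrak g(x)=\mathbb R^n$.

For $p=1$, the map $\beta\mapsto(B(x),\nabla B(x))$ is an affine bijection. If the $d_j$ are distinct, require that $\det\nabla B$, all $B_j$, and $\det\Pi$ be nonzero, with $v=(\nabla B)^{-1}B$. After clearing denominators this is a polynomial condition. It holds in Example 1, and Theorem 7 shows that it implies regularity.

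If $D$ has only $m<n$ distinct eigenvalues, let $E_1,\dots,E_m$ be its spectral projectors. Require that $B,\nabla B\,E_1B,\dots,\nabla B\,E_mB$ be linearly independent. Their Gram determinant is a nonzero polynomial, because $\nabla B$ can be prescribed freely on independent vectors $E_lB$.

Under this condition, choose $\theta\perp B$ with $\theta\cdot\nabla B\,E_lB=-1$ for all $l$. By Eq. (14), $\theta$ satisfies Eq. (12). Hence $x$ is dissipative. ∎

## 6.2 Constant projectors

The first part of Löber's linearizing assumption requires that $P$ be constant. Under a Kalman rank condition, this is exactly what makes the constraint equation stable.

**Proposition 11.** *If $P$ is constant, every approximately realizable distribution is exactly realizable.*

*Conversely, let $U$ be connected, let $P$ be nonconstant, and let $(B\,|\,DB\,|\cdots|\,D^{n-1}B)$ have rank $n$ on $U$. Then, for all small $T$, some approximately realizable distribution violates Eq. (2).*

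*Proof.* For constant $Q$, the identity $Q(Lx-R(x))=0$ passes to uniform limits in the sense of distributions. So does the uncontrolled equation outside $\overline A$. This proves the first assertion.

For the second, suppose that $Q\Gamma_\sigma(Bc)=0$ at a state $x$ for all $\sigma\in\mathbb R$ and $c\in\mathbb C^p$. Let $\delta_l$ be the distinct eigenvalues of $D$, with spectral projectors $E_l$. For $\theta$ in the range of $Q(x)$, define $(M_l)_{ab}=\theta\cdot\nabla B^aE_lB^b$. Then
$$
\sum_l\frac{\delta_l\operatorname{Re}(c^*M_lc)+\sigma\operatorname{Im}(c^*M_lc)}{\delta_l^2+\sigma^2}=0\quad\text{for all }\sigma .
$$
By linear independence of these rational functions, $c^*M_lc=0$ for all complex $c$. Hence $M_l=0$.

The rank condition says that the vectors $E_lB^b$ span $\mathbb R^n$. Therefore $Q\nabla B^a=0$ for every $a$. The derivative of $P$ in any direction is $QB'B^++(QB'B^+)^T$, where $B'$ is the derivative of $B$ and $B^+=(B^TB)^{-1}B^T$. Thus $\nabla P(x)=0$.

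Since $P$ is nonconstant, there must be a state $x_*$ and a field $Z=\Gamma_\sigma(Bc)$ with $Q(x_*)Z(x_*)\ne0$. Take a nonzero $\zeta\in C_c^\infty(A_T)$ with $|\zeta|\le1$, and solve $L\hat x=R(\hat x)+\zeta^2Z(\hat x)$ with initial state $x_*$.

For small $T$ the solution exists, is of class $C^{2,1}$, and stays where $QZ\ne0$. It violates Eq. (2), and it is approximately realizable by Proposition 3. ∎

# 7 Conclusions

## 7.1 Summary

For desired distributions with regular values, uniform approximation turns the constraint equation into the inclusion $\rho\in K(x_d)$. Control waves produce this cone, and entropies show that nothing beyond it can be produced. The cone depends on the coupling matrix and the diffusion coefficients, but not on the kinetics. With distinct diffusion coefficients, it can be the whole space for one control and any number of species.

## 7.2 Related theories

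For ordinary differential equations, approximation of paths by means of Lie brackets goes back to Haynes and Hermes (1970) and Sussmann and Liu (1991). The bracket induction in Proposition 3 adapts this idea. Enlarging a control system by directions obtained in a limit is the method of Jurdjevic and Kupka (1985), carried to partial differential equations by Agrachev and Sarychev (2005). Rissel and Tucsnak (2025) study approximate tracking for systems with quadratic nonlinearities.

Controllability results for underactuated parabolic systems, such as those of Ammar-Khodja et al. (2009) and Le Balc'h (2017), prescribe a terminal state. Duca et al. (2024) use a quadratic gradient term to steer one heat equation with finitely many bilinear controls. The controls used here depend on space as well as time, but they prescribe all species during the entire time interval.

The closest precedent for Lemma 2 lies in support theorems for singular stochastic equations (Chouk and Friz, 2018; Hairer and Schönbauer, 2019). There, oscillating forcing shifts renormalization terms such as $\nabla B\,B$, and the one-sided nature of such shifts is noted. The substitution $x=X+W$ is the usual corrector of homogenization theory. What is added here is the full cone for unequal diffusion coefficients, its duality with entropies, and the resulting necessary and sufficient criterion.

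The passage from an equation to an inequality under uniform limits has its model in Nash (1954). Testing a quadratic form on plane waves is the basic device of compensated compactness (Tartar, 1979). Convexity adapted to the diffusion matrix is familiar from invariant regions (Chueh et al., 1977). The algebra behind Theorem 7 is that of Nevanlinna-Pick interpolation (Pick, 1916).

## 7.3 Outlook

Theorem 1 does not settle every distribution which meets a non-regular state. If the residual there is not interior to the cone, effects beyond quadratic order may matter.

The controls constructed here are large and take both signs. Bounded or one-signed controls, immobile species, and stability over long times are not covered.

Finally, the entropy inequalities are proved for uniform limits. At dissipative states, limits in $L^2$ may form a larger set, because they permit large excursions on small sets.

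# Appendix

## A.1 Parabolic estimates

Let $\mathbb X_0=\{y\in\mathbb X:y(\cdot,0)=0\}$. Maximal regularity for the heat equation with no-flux boundary conditions states that $L:\mathbb X_0\to L^q$ is an isomorphism (Ladyzhenskaya et al., 1968, Chapter IV; Denk et al., 2007).

Let $\mathcal My=m_0y+\sum_lm_l\partial_ly$ have measurable matrix coefficients bounded by $M_0$. These terms can be absorbed on time intervals whose length is determined by $M_0$. Hence $L-\mathcal M:\mathbb X_0\to L^q$ is also an isomorphism. The norm of its inverse is at most a constant $C_0=C_0(M_0,D,\Omega,T,q)$.

Suppose that $\Psi$ maps a ball about zero in $\mathbb X_0$ into $L^q$, with
$$
\|\Psi(0)\|_{L^q}\le\eta,\qquad\|\Psi(y)-\Psi(y')\|_{L^q}\le C_1\big(\eta+\|y\|_{\mathbb X}+\|y'\|_{\mathbb X}\big)\|y-y'\|_{\mathbb X}.
$$
For small $\eta$, the map $(L-\mathcal M)^{-1}\Psi$ is a contraction of the ball of radius $2C_0\eta$. Thus $(L-\mathcal M)y=\Psi(y)$ has a solution in that ball.

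In particular, suppose that $Lx_d=f(r,t,x_d)+e$, where $f(r,t,\cdot)$ is uniformly bounded in $C^2(U_0)$. Take
$$
\mathcal My=\nabla f(r,t,x_d)\,y,\qquad\Psi(y)=f(r,t,x_d+y)-f(r,t,x_d)-\mathcal My-e .
$$
For small $\|e\|_{L^q}$, this gives a solution of $Lx=f(r,t,x)$ with the initial state of $x_d$ and $\|x-x_d\|_{\mathbb X}\le C\|e\|_{L^q}$. The constant and the smallness threshold depend on $f$ only through its $C^2$ bound.

## A.2 The Kalman-Yakubovich-Popov lemma

The strict version is used (Rantzer, 1996, Theorem 1). It requires no controllability assumption.

*Let $F$, $G$, and $M=M^T$ be real matrices of sizes $k\times k$, $k\times m$, and $(k+m)\times(k+m)$, and let $F$ have no eigenvalue on the imaginary axis. Suppose that*
$$
\begin{pmatrix}(i\sigma-F)^{-1}G\\1\end{pmatrix}^{*}M\begin{pmatrix}(i\sigma-F)^{-1}G\\1\end{pmatrix}
$$
*is positive definite for all $\sigma\in\mathbb R\cup\{\infty\}$. Then there is a real symmetric matrix $S$ for which*
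$$
M+\begin{pmatrix}F^TS+SF&SG\\G^TS&0\end{pmatrix}
$$
*is positive definite.*

# Bibliography

Agrachev, A. A., and Sarychev, A. V. (2005). Navier-Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.* 7, 108–152.

Ammar-Khodja, F., Benabdallah, A., Dupaix, C., and González-Burgos, M. (2009). A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems. *J. Evol. Equ.* 9, 267–291.

Chouk, K., and Friz, P. K. (2018). Support theorem for a singular SPDE: the case of gPAM. *Ann. Inst. H. Poincaré Probab. Statist.* 54, 202–219.

Chueh, K. N., Conley, C. C., and Smoller, J. A. (1977). Positively invariant regions for systems of nonlinear diffusion equations. *Indiana Univ. Math. J.* 26, 373–392.

Denk, R., Hieber, M., and Prüss, J. (2007). Optimal $L^p$-$L^q$-estimates for parabolic boundary value problems with inhomogeneous data. *Math. Z.* 257, 193–224.

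Dockery, J., Hutson, V., Mischaikow, K., and Pernarowski, M. (1998). The evolution of slow dispersal rates: a reaction diffusion model. *J. Math. Biol.* 37, 61–83.

Duca, A., Pozzoli, E., and Urbani, C. (2024). On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories. arXiv:2407.10521.

Hairer, M., and Schönbauer, P. (2019). The support of singular stochastic PDEs. arXiv:1909.05526.

Haynes, G. W., and Hermes, H. (1970). Nonlinear controllability via Lie theory. *SIAM J. Control* 8, 450–460.

Hutson, V., Mischaikow, K., and Poláčik, P. (2001). The evolution of dispersal rates in a heterogeneous time-periodic environment. *J. Math. Biol.* 43, 501–533.

Jurdjevic, V., and Kupka, I. (1985). Polynomial control systems. *Math. Ann.* 272, 361–368.

Ladyzhenskaya, O. A., Solonnikov, V. A., and Ural'tseva, N. N. (1968). *Linear and Quasilinear Equations of Parabolic Type.* American Mathematical Society.

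Le Balc'h, K. (2017). Controllability of a $4\times4$ quadratic reaction-diffusion system. arXiv:1711.08892.

Löber, J. (2016). *Optimal trajectory tracking.* Dissertation, TU Berlin. arXiv:1601.03249.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60, 383–396.

Pick, G. (1916). Über die Beschränkungen analytischer Funktionen, welche durch vorgegebene Funktionswerte bewirkt werden. *Math. Ann.* 77, 7–23.

Rantzer, A. (1996). On the Kalman-Yakubovich-Popov lemma. *Systems Control Lett.* 28, 7–10.

Rissel, M., and Tucsnak, M. (2025). Approximate tracking controllability of systems with quadratic nonlinearities. arXiv:2511.12634.

Sussmann, H. J., and Liu, W. (1991). Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *Proc. 30th IEEE Conf. Decision and Control*, 437–442.

Tartar, L. (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, 136–212. Pitman.
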